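# Global convergence of the secant-like methods for convex and quadratic equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global behaviour, on scalar equations, of the secant-like methods of Hernández and Rubio, which join the secant method ($\lambda=0$) to Newton's method ($\lambda=1$). For $0\le\lambda<1$, the iteration converges for every convex function that changes sign, from every starting pair that causes no division by zero, if and only if $\lambda\ge 1/3$. No differentiability is assumed. For every $0\le\lambda<1$ it converges from almost every pair, provided that the convex function has a zero and is not constant on any interval. For complex quadratics with distinct roots, every method of the family converges on an open set of full measure, with estimates that are uniform in $\lambda\in[0,1]$.

*Keywords:* Secant-like methods; Nondifferentiable convex function; Global convergence; Cayley's theorem

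## 1. Introduction

Consider a nonlinear equation

$$H(x)=0, \tag{1}$$

where $H$ may fail to be differentiable. To solve it in Banach spaces, Hernández and Rubio [8] (see also [9]) use the family

$$\begin{cases} x_{-1},x_0 \text{ given},\\ y_n=\lambda x_n+(1-\lambda)x_{n-1},\quad \lambda\in[0,1],\\ x_{n+1}=x_n-[y_n,x_n;H]^{-1}H(x_n),\end{cases} \tag{2}$$

where $[y,x;H]$ is a first order divided difference. They prove a semilocal convergence theorem, and their experiments favour large values of $\lambda$. The later local and semilocal theory, for example [1,5], weakens the hypotheses but still imposes smallness conditions on the starting data.

For scalar equations, Newton's method has two classical properties that need no such conditions. If $H:\mathbb R\to\mathbb R$ is convex and has a zero, it converges whenever it is defined (cf. [10]). If $H$ is a complex quadratic with distinct roots, it converges from every point off the perpendicular bisector of the roots, by the theorem of Schröder [11] and Cayley [4]. We ask how close to 1 the parameter must be for (2) to keep these properties.

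The closest results that we know concern $\lambda=0$. The secant method converges monotonically from two points on the proper side of a zero of a monotone convex function; see [7] for a recent version. On quadratics it reduces to the Fibonacci recurrence, by a classical identity recalled in (13), and its dynamics there is studied in [3]. For polynomials of higher degree it can fail on open sets, as shown by Bedford and Frigge [2] and by Garijo and Jarque [6]. For $0<\lambda<1$, that identity no longer solves the recurrence.

In this paper we prove the following results, all for scalar equations.

- For convex functions that change sign, the first property holds exactly when $\lambda\ge1/3$ (Theorem 3.2). The threshold is attained by the nondifferentiable function $|x|-1$.
- For every $\lambda\in[0,1)$, the secant method included, (2) converges from almost every pair if $H$ is convex, has a zero and is not constant on any interval (Theorem 3.3).
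- For every $\lambda\in[0,1]$ and every complex quadratic with distinct roots, (2) converges on an open subset of $\mathbb C^2$ of full measure (Theorem 4.1). This is the two-point analogue of Smale's general convergence [12].

The proofs have a common starting point. An orbit that fails to converge must jump across the critical point of $H$ at every step, and such orbits can be controlled by reading (2) backwards.

We end with two applications. The first gives the exact threshold for $|x|^d=1$, which is $1/4$ for square roots. The second bounds the mean cost of computing a complex square root.

## 2. Preliminaries

We write $\mu=1-\lambda$. In Sections 2 and 3, $H:\mathbb R\to\mathbb R$ is convex and has a zero, $0\le\lambda<1$, and $x_{-1}\ne x_0$.

We call $x_n$ and $y_n$ the *nodes* of step $n$. The *chord* is the affine function that agrees with $H$ at the nodes. Its slope is $s_n=[y_n,x_n;H]$ and its zero is $x_{n+1}$. By convexity, $H$ is at most the chord between the nodes and at least the chord elsewhere.

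**Definition 2.1.** The iteration *stops* at step $n\ge0$ if $H(x_n)=0$, and it is then regarded as convergent. It *breaks down* if $H(y_n)=H(x_n)\ne0$. The pair $(x_{-1},x_0)$ is *admissible* if no breakdown occurs.

The nodes remain distinct until the iteration stops. If it never stops, $H$ vanishes at no node, since $H(y_n)=0$ gives $x_{n+1}=y_n$.

The next lemma extends the classical monotone convergence argument. By reflection, it has a counterpart for nonincreasing functions.

**Lemma 2.2.** *Let $I=\mathbb R$ or $I=[c,\infty)$, and suppose that $H$ is nondecreasing on $I$ and has a zero in $I$. If $x_n,y_n\in I$ for some $n$, then the later iterates lie in $I$ as long as they are defined. If the starting pair is admissible, they converge to a zero.*

**Proof.** We need only consider steps $k\ge n$ with nodes in $I$ at which there is no breakdown and $H$ vanishes at neither node. Then $s_k>0$, and $H$ has a largest zero $\beta$. Comparing $H$ with the chord at $\beta$, we find three cases:

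(A) both nodes exceed $\beta$, and $\beta\le x_{k+1}<x_k$;

(B) both nodes are below $\beta$, and $x_{k+1}\ge\beta$;

(C) $\beta$ lies between the nodes, and $\min\{x_k,y_k\}<x_{k+1}\le\beta$.

This proves the first assertion. Now let the sequence be infinite, so that $x_k\ne\beta$.

If (A) occurs once, it occurs at every later step. The iterates then decrease to a limit, the slopes are bounded, and $H(x_k)=s_k(x_k-x_{k+1})\to0$.

Suppose that (A) never occurs. Then (B) is always followed by (C), and two consecutive steps (C) are followed by (B). If $x_k<\beta$, then either $x_k<x_{k+1}<\beta$, or step $k$ is of type (B) and

$$\beta>x_{k+2}>y_{k+1}\ge\lambda\beta+\mu x_k.$$

Hence the iterates below $\beta$ increase to a limit $x^*$, and each of them is a lower bound for all later nodes.

If $\lambda>0$, the displayed inequality gives $x^*=\beta$. Since $H$ is negative at these iterates and $H(\beta)=0$, the slopes are eventually bounded away from zero.

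If $\lambda=0$, the steps eventually follow the pattern (B), (C), (C), and the slope at such a step (B) is a lower bound for all later slopes. Thus the iterates are bounded, and so are the slopes. Along the second steps (C) we have $|H(x_k)|=s_k(x_{k+1}-x_k)\to0$, so $H(x^*)=0$.

In both cases $x_{k+1}-x_k=-H(x_k)/s_k\to0$ along the iterates below $\beta$. Therefore the whole sequence tends to $x^*$. □

This settles the case of monotone $H$. Otherwise $H$ tends to $+\infty$ in both directions. After a translation, *we assume that $0$ is a minimizer*, and we put $m=-H(0)\ge0$. Lemma 2.2 then applies to both closed half-lines.

**Definition 2.3.** An admissible pair is *alternating* if the iteration never stops and $x_ny_n<0$ for all $n\ge0$.

Every admissible pair that is not alternating yields convergence to a zero. For an alternating pair, the points $x_{n-1}$, $y_n$ and $x_{n+1}$ have the sign opposite to that of $x_n$. With $a_n=|x_n|$ and $b_n=|y_n|$, method (2) becomes

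$$\mu a_{n-1}=\lambda a_n+b_n, \tag{3}$$

$$(a_n+a_{n+1})H(y_n)=(a_{n+1}-b_n)H(x_n). \tag{4}$$

If $H$ is negative at both nodes, then $x_{n+1}$ is not between them, so $H(x_{n+1})\ge0$. Consequently,

$$\text{if } m>0,\text{ an alternating sequence cannot tend to } 0. \tag{5}$$

**Lemma 2.4.** *Suppose that $0$ is the only minimizer of $H$. Let $W$ be the set of pairs with $x_0y_0<0$, $H(x_0)\ne0$ and $H(y_0)\ne H(x_0)$. Define $\Psi:W\to\mathbb R^2$ by $\Psi(x_{-1},x_0)=(x_0,x_1)$. For every Borel set $E\subset W$ and every Borel function $\rho\ge0$,*

$$\int_{\Psi(E)}\rho=\int_E(\rho\circ\Psi)\,J,\qquad J=\frac{|x_1-x_0|}{|x_0-x_{-1}|}\left|1-\frac{H'(y_0)}{s_0}\right|, \tag{6}$$

*and $J>0$ almost everywhere. Preimages of null sets under $\Psi$ are null, and almost every pair is admissible.*

**Proof.** Fix $x_0$. On the half-line $x_0y<0$, the function $s(y)=[y,x_0;H]$ is locally Lipschitz, and

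$$s'(y)=\frac{s(y)-H'(y)}{x_0-y}>0$$

wherever $H'(y)$ exists, because $H$ is convex and is not affine between $y$ and $x_0$. Hence $x_1=x_0-H(x_0)/s(y_0)$ is an injective, locally Lipschitz function of $x_{-1}$ on the section of $W$. Its derivative has modulus $J$. A change of variable and Fubini's theorem give (6), and with it the assertion on null sets.

Since $H$ is strictly monotone on each half-line, Lemma 2.2 shows that a breakdown at step $n$ requires $x_ky_k<0$ for all $k\le n$. The starting pair then lies in $\Psi^{-n}(E_0)$, where $E_0$ is the set of pairs that break down at step 0. Each line $x_0=\text{const}$ meets $E_0$ at most once, so all these sets are null. □

## 3. Global convergence results for convex equations

The value $1/3$ comes from an inequality for the function

$$\Phi(\tau;a,a')=\frac a2+\frac32\cdot\frac{\tau aa'}{a+(1-\tau)a'},\qquad 0<\tau\le1,\quad a,a'>0.$$

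The second term is a multiple of a weighted harmonic mean of $a$ and $a'$. Thus $\Phi$ is concave and homogeneous of degree one in $(a,a')$, and strictly increasing in each of these variables.

**Lemma 3.1.** *If $\tau,\tau',\tau''\in(0,1]$, $\tau+\tau'\ge1$ and $\tau'+\tau''\ge1$, then*

$$\Phi(\tau;1+2\tau',1+2\tau'')\ge1+2\tau.$$

*The inequality is strict if $\tau'+\tau''>1$.*

**Proof.** By strict monotonicity, it is enough to prove that $\Phi(\tau;1+2\tau',3-2\tau')\ge1+2\tau$ for $1-\tau\le\tau'\le1$. By concavity, only the two endpoints need checking. There we have

$$\Phi(\tau;3,1)-(1+2\tau)=\frac{2(1-\tau)^2}{4-\tau}\ge0,$$

$$\Phi(\tau;3-2\tau,1+2\tau)-(1+2\tau)=\frac{2(1-2\tau)^2}{4-\tau-2\tau^2}\ge0. \qquad\square$$

We can now determine the threshold.

**Theorem 3.2.**

(i) *Let $H:\mathbb R\to\mathbb R$ be convex with a zero, and let $1/3\le\lambda<1$. If $\lambda=1/3$, assume also that $H$ takes a negative value. Then (2) converges to a zero of $H$ from every admissible pair.*

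(ii) *If $0\le\lambda<1/3$, there are a convex function that changes sign and an admissible pair from which (2) does not converge. For $\lambda=1/3$, the additional assumption in* (i) *cannot be omitted.*

**Proof.** For (i), it suffices to consider an alternating pair.

First we turn the convexity of $H$ into an inequality for the cross ratios

$$t_n=\frac{b_n(a_n+a_{n+1})}{a_{n+1}(a_n+b_n)}.$$

Put $\tau_n=\min\{t_n,1\}$, and note that $t_n\le1$ if and only if $b_n\le a_{n+1}$.

The function $k(x)=(H(x)+m)/|x|$ is nonnegative, bounded on bounded sets, and nondecreasing in $|x|$ on each side of $0$. Write $k_n=k(x_n)$. Substituting $H(x)=|x|k(x)-m$ in (4) and dividing by $a_{n+1}(a_n+b_n)$, we obtain

$$t_nk(y_n)=(1-t_n)k_n+\frac m{a_{n+1}}. \tag{7}$$

Suppose that $t_n,t_{n+1}\le1$. Then $b_n\le a_{n+1}$, and $b_{n+1}\le a_n$ by (3). Hence $k(y_n)\le k_{n+1}$ and $k(y_{n+1})\le k_n$. Adding (7) for $n$ and $n+1$ gives

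$$(t_n+t_{n+1}-1)(k_n+k_{n+1})\ge\frac m{a_{n+1}}. \tag{8}$$

Here $k_n+k_{n+1}>0$, by (8) if $m>0$ and because $H(x_n)\ne0$ if $m=0$. Therefore

$$\tau_n+\tau_{n+1}\ge1,\qquad n\ge0, \tag{9}$$

the case in which $t_n$ or $t_{n+1}$ exceeds 1 being trivial.

Next we construct a nonincreasing quantity. We have

$$b_n\ge\frac{\tau_na_na_{n+1}}{a_n+(1-\tau_n)a_{n+1}},$$

with equality if $t_n\le1$. Since $\lambda\ge1/3$, relation (3) yields

$$a_{n-1}\ge\gamma\,\Phi(\tau_n;a_n,a_{n+1}),\qquad \gamma=\frac2{3\mu}\ge1.$$

Put $e_n=a_n/(1+2\tau_{n+1})$ and $M_n=\min\{e_n,e_{n+1}\}$. By monotonicity, homogeneity, (9) and Lemma 3.1,

$$e_{n-1}\ge\gamma M_n\,\frac{\Phi(\tau_n;1+2\tau_{n+1},1+2\tau_{n+2})}{1+2\tau_n}\ge\gamma M_n. \tag{10}$$

It follows that $M_n\le M_{n-1}$, and then that $\gamma M_n\le M_{n-2}$. Moreover, (3) gives $a_{n+1}\le2a_n$, so

$$a_{n+1}\le2\min\{a_n,a_{n+1}\}\le6M_n.$$

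Thus the iterates are bounded, and they tend to $0$ if $\lambda>1/3$.

Now let $\lambda=1/3$, so that $m>0$. Choose $R,L>0$ with $a_n\le R$ for all $n$ and $k(x)\le L$ for $0<|x|\le R$. Put $\delta=\min\{1,m/(2RL)\}$. By (7), $\tau_n\ge\delta$ for all $n$. Together with (8), this gives $\tau_n+\tau_{n+1}\ge1+\delta$ for all $n$.

The triples $(\tau_n,\tau_{n+1},\tau_{n+2})$ therefore lie in a compact set on which the inequality of Lemma 3.1 is strict. So (10) improves to $e_{n-1}\ge\gamma'M_n$ with a constant $\gamma'>1$, and again $x_n\to0$.

If $m=0$, the limit $0$ is a zero of $H$. If $m>0$, we have contradicted (5), and no alternating pair exists. This proves (i).

For (ii), let $H$ be even, $0<\lambda<1/2$ and $a>0$. If

$$H\big((1-2\lambda)a\big)=\lambda H(a)\ne0, \tag{11}$$

then the chord for the pair $(-a,a)$ has slope $H(a)/(2a)$, and $x_n=(-1)^na$ for all $n$.

For $0<\lambda<1/3$, condition (11) holds with $H(x)=|x|-1$ and $a=(1-\lambda)/(1-3\lambda)$. For $\lambda=1/3$, it holds with $H(x)=|x|$ and any $a$.

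For $\lambda=0$, take $H(x)=x^2-1$ and $r=(1-\sqrt5)/2$. By the addition formula for $\coth$, the unbounded sequence $x_n=\coth(r^n)$ satisfies (2). □

Below the threshold, failure is still exceptional.

**Theorem 3.3.** *Let $H:\mathbb R\to\mathbb R$ be convex, have a zero, and be constant on no interval. For every $0\le\lambda<1$, almost every pair in $\mathbb R^2$ is admissible and yields convergence to a zero of $H$.*

**Proof.** If $H$ is monotone, there is no breakdown and Lemma 2.2 applies. Otherwise, by Lemma 2.4, it suffices to prove that the alternating pairs form a null set. Call a point *inner* if $H$ is negative there, and *outer* if $H$ is positive there.

*Step 1: orbits with only outer iterates.* Let $K$ be the set of alternating pairs for which $x_n$ is outer for all $n\ge0$. Then $\Psi(K)\subset K$.

For a pair in $K$, the node $y_0$ is outer, since otherwise $x_1$ would lie between the nodes and $H(x_1)\le0$. By (4), $b_0<a_1$ and $|s_0|=H(y_0)/(a_1-b_0)$. Where $H'(y_0)$ exists, its sign is opposite to that of $s_0$, and $|H'(y_0)|\ge H(y_0)/b_0$ by convexity. Since $b_0\le a_{-1}$, we get, for $0<\theta<1$,

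$$J\ge\frac{a_0+a_1}{a_{-1}+a_0}\cdot\frac{a_1}{b_0}>\frac{a_0+a_1}{a_{-1}+a_0}\left(\frac{a_1}{a_{-1}}\right)^{\theta}.$$

This says that $(\rho_\theta\circ\Psi)J>\rho_\theta$ almost everywhere on $K$, where

$$\rho_\theta(u,v)=\frac1{|uv|^\theta(|u|+|v|)}.$$

The same inequality holds for $\rho=\min\{\rho_{1/3},\rho_{2/3}\}$. In polar coordinates one sees that $\rho_{1/3}$ is integrable on the unit disc and $\rho_{2/3}$ outside it, so $\rho$ is integrable. If $K$ had positive measure, (6) would give $\int_{\Psi(K)}\rho>\int_K\rho$. This is impossible, so $K$ is null.

*Step 2: orbits with an inner iterate.* Now $m>0$. Put $f=H+m$, and let $x_n$ be inner. By (3), $b_{n+1}\le\mu a_n$, so $y_{n+1}$ is inner and $f(y_{n+1})\le\mu f(x_n)$.

If $x_{n+1}$ is inner, (4) gives $H(x_{n+1})<H(y_{n+1})$. If it is outer, $x_{n+2}$ lies strictly between $y_{n+1}$ and $0$. In either case the next inner iterate $\tilde x$ appears within two steps and satisfies

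$$f(\tilde x)<\mu f(x_n). \tag{12}$$

If $\lambda>0$, the inner iterates therefore tend to $0$. So does the whole sequence, because $a_{n+1}\le(\mu/\lambda)a_n$. This contradicts (5) and proves the theorem for $\lambda>0$.

*Step 3: the case $\lambda=0$.* Two inner nodes produce an outer iterate, and nodes of different types produce an inner one. So the orbits of Step 2 eventually follow the pattern inner, inner, outer. By Lemma 2.4, it suffices to show that the set $K_0$ of alternating pairs with $x_{-1}$ and $x_0$ both inner is null.

Take a pair in $K_0$, say with $x_0<0$. Then $x_0<x_2<0<x_3<x_1$. Also $x_2=z(x_0,x_1)$ and $x_3=z(x_2,x_1)$, where

$$z(u,v)=u+\frac{|H(u)|}{H(v)+|H(u)|}(v-u).$$

Since $|H(x_0)|\le|H(x_2)|\le m$, this formula gives

$$a_2<x_3-x_2\le\Lambda(x_2-x_0)=\Lambda(a_0-a_2),\qquad\Lambda=\frac m{|H(x_0)|}.$$

By (12), $H$ decreases along the inner iterates. Hence $a_6<a_2<\Lambda a_0/(1+\Lambda)$, and the same $\Lambda$ serves for every later block of three steps. Thus $\sum_ja_{3j}<\infty$.

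Let $(x'_{-1},x'_0)\in K_0$ have the same signs, with $x'_{-1}\ge x_{-1}$ and $x'_0\ge x_0$. If a chord has positive slope and a fixed inner node, moving the other node to the right cannot decrease the slope, and so cannot increase the zero. Hence $x'_1\le x_1$, and $z(u,v)$ is nonincreasing in $v$.

For inner points $u\le u'<0$ we have $|H(u')|\ge|H(u)|$. So, for outer points $0<v'\le v$,

$$z(u',v')-z(u,v)\ge\frac{H(v)}{H(v)+|H(u)|}(u'-u)=\frac{v-z(u,v)}{v-u}(u'-u).$$

Applying this twice, we obtain $x'_2\ge x_2$ and

$$x'_3-x_3\ge\left(1-\frac{a_0+a_3}{a_0+a_1}\right)(x'_0-x_0).$$

When $x_0>0$, reflection gives the same conclusions, with the factor computed from the primed orbit. We may therefore iterate the inequality.

The factors lie in $(0,1)$. Their product is positive, because outer points are bounded away from $0$ and $\sum_j(a_{3j}+a'_{3j})<\infty$. Since $x'_{3j}-x_{3j}\to0$, we conclude that $x'_0=x_0$. Thus each line $x_{-1}=\text{const}$ meets $K_0$ at most once, and $K_0$ is null. □

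## 4. A global convergence result for complex quadratics

Method (2) commutes with affine changes of variable and is unchanged when $H$ is multiplied by a nonzero constant. So every complex quadratic with distinct roots reduces to $H(z)=z^2-1$. Here $[y,x;H]=x+y$, also for $x=y$, and

$$x_{n+1}=g(x_n,y_n),\qquad g(x,y)=\frac{xy+1}{x+y}.$$

With $U(z)=(z-1)/(z+1)$ we have the classical identity

$$U(x_{n+1})=U(x_n)U(y_n). \tag{13}$$

Let $\mathbb H=\{\operatorname{Re}z>0\}$, and put

$$w(z)=1+|z|^2,\qquad h(z)=\frac{2\operatorname{Re}z}{w(z)}.$$

Let $\sigma$ be normalized area on the Riemann sphere, with density $1/(\pi w^2)$, and let $P=\sigma\otimes\sigma$. The function $h$ is a Cartesian coordinate on the unit sphere, so it is uniformly distributed on $[-1,1]$ under $\sigma$.

We write $\phi=(1+\sqrt5)/2$ and denote the Fibonacci numbers by $F_0=0$, $F_1=F_2=1,\dots$ Finally, $T$ is the first $n\ge0$ for which $x_{n-1}$ and $x_n$ lie both in $\mathbb H$ or both in $-\mathbb H$. If there is no such $n$, then $T=\infty$.

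**Theorem 4.1.** *There is an absolute constant $C$ such that, for $H(z)=z^2-1$ and every $\lambda\in[0,1]$, the following statements hold.*

(i) *The pairs from which (2) is defined and converges to a root are those with $T<\infty$. They form an open subset of $\mathbb C^2$ of full measure.*

(ii) *$P(T>N)\le CN^2\phi^{-2N}$ for all $N\ge1$.*

(iii) *There is a function $Q\ge0$ of the starting pair, with $\int Q\,dP\le C$, such that for almost every pair the limit $x^*$ satisfies*

$$\left|\frac{x_n-x^*}{x_n+x^*}\right|\le\exp(-\phi^{\,n-Q}),\qquad n\ge Q.$$

The proof rests on a measure that the inverse iteration contracts. Let $\lambda<1$, and in this section put $a_n=(-1)^nx_n$. Solving $x_{n+1}=g(x_n,y_n)$ for $y_n$ gives $(-1)^{n-1}y_n=g(a_n,a_{n+1})$ whenever $a_n+a_{n+1}\ne0$. Thus

$$(a_{n-1},a_n)=S(a_n,a_{n+1}),\qquad S(a,a')=\left(\frac{\lambda a+g(a,a')}{\mu},\,a\right). \tag{14}$$

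On $\mathbb H^2$ we define

$$d\nu=\frac{dP}{(h(a)+h(a'))^2}.$$

Then $P\le4\nu$ on $\mathbb H^2$. The measure $\nu$ is infinite, but for $0<\delta\le1$,

$$\nu\{h(a)+h(a')>\delta\}\le\frac14\int_\delta^2\frac{ds}s=\frac14\log\frac2\delta. \tag{15}$$

**Lemma 4.2.** *Let $0\le\lambda<1$.*

(a) *The map $S$ sends $\mathbb H^2$ into itself, and $\nu(S^N(E))\le F_{N+1}^{-2}\,\nu(E)$ for every measurable $E\subset\mathbb H^2$ and every $N\ge0$.*

(b) *For $0<\delta\le1$ and $0<\eta\le1/2$, let*

$$D(\delta,\eta)=\{(a,a')\in\mathbb C^2:\ h(a)\ge\delta,\ |h(a')|\le\eta h(a)\}.$$

*Then $S(D(\delta,\eta))$ lies in $\mathbb H^2$ and has $\nu$-measure at most $2\eta\log(1/\delta)$.*

**Proof.** We begin with a single step. Let $a\in\mathbb H$ and $h(a)+h(a')>0$, so that $a+a'\ne0$. Put $b=g(a,a')$, $a^-=(\lambda a+b)/\mu$, and

$$v=\frac{w(a)w(a')}{|a+a'|^2},\qquad p=\frac{\mu w(a^-)}v,\qquad q=\frac{\lambda w(a)}v.$$

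Direct calculation gives

$$2\operatorname{Re}b=v\big(h(a)+h(a')\big),\qquad w(b)=v\big(1+h(a)h(a')\big).$$

Taking real parts in $\mu a^-=\lambda a+b$, we find

$$p\,h(a^-)=(1+q)h(a)+h(a'). \tag{16}$$

In particular, $a^-\in\mathbb H$.

If also $a'\in\mathbb H$, then $v\le w(b)$. Since $b$ is a convex combination of $a^-$ and $-a$, and $w$ is convex and even, we have $w(b)\le\mu w(a^-)+\lambda w(a)$. Therefore

$$p+q\ge1\qquad\text{on }\mathbb H^2. \tag{17}$$

Finally, $\partial g/\partial a'=(a^2-1)/(a+a')^2$ and $|a^2-1|\le w(a)$. Hence the real Jacobian of $S$ with respect to $P$ is

$$\left(\frac{|a^2-1|}{\mu|a+a'|^2}\cdot\frac{w(a')}{w(a^-)}\right)^2\le p^{-2}. \tag{18}$$

To prove (a), take $N\ge1$ and $(a_{N-1},a_N)\in\mathbb H^2$, and define $a_{N-2},\dots,a_{-1}$ by (14). Let $p_n,q_n$ be the values of $p,q$ at $(a_n,a_{n+1})$. Put $\Pi_n=p_n\cdots p_{N-1}$, with $\Pi_N=1$, and

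$$X_n=\Pi_nh(a_{n-1}),\qquad Z_n=\Pi_n\big(h(a_{n-1})+h(a_n)\big).$$

By (16) and (17), for $0\le n<N$,

$$X_n=Z_{n+1}+q_nX_{n+1}\ge Z_{n+1},$$

$$Z_n=Z_{n+1}+(p_n+q_n)X_{n+1}\ge Z_{n+1}+X_{n+1}.$$

Thus $Z_{N-1}\ge Z_N$, and $Z_n\ge Z_{n+1}+Z_{n+2}$ for $n\le N-2$. It follows that $Z_0\ge F_{N+1}Z_N$. By (18), the Jacobian of $S^N$ with respect to $\nu$ is at most $(Z_N/Z_0)^2$, and the area formula gives (a).

For (b), relation (16) gives $p\,h(a^-)\ge h(a)/2$ on $D=D(\delta,\eta)$. By (18),

$$\nu(S(D))\le\int_D\frac{dP}{p^2h(a^-)^2}\le\int_\delta^1\frac4{s^2}\,\eta s\,\frac{ds}2=2\eta\log\frac1\delta.\qquad\square$$

**Proof of Theorem 4.1.** Both the iteration and $P$ are invariant under $(x_{-1},x_0)\mapsto(-x_{-1},-x_0)$.

Suppose first that $T<\infty$, say with $x_{T-1},x_T\in\mathbb H$. Put

$$h_*=\min\{|h(x_{T-1})|,|h(x_T)|\}.$$

Since $|U|^2=(1-h)/(1+h)$, we have $|U|\le e^{-h}$ on $\mathbb H$. The sets $\{|U|\le r\}$ with $r<1$ are discs in $\mathbb H$, hence convex. By (13), all later iterates are defined and

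$$|U(x_{n+1})|\le|U(x_n)|\max\{|U(x_n)|,|U(x_{n-1})|\},\qquad n\ge T.$$

By induction,

$$|U(x_{T+k})|\le\exp(-F_{k+2}h_*)\le\exp(-\phi^kh_*),\qquad k\ge0.$$

This proves convergence, and also the error bound in (iii) with

$$Q=T+\log_\phi(1/h_*).$$

Conversely, convergence to a root implies $T<\infty$, and the set $\{T<\infty\}$ is open. It remains to prove (ii), which gives full measure, and to bound $\int Q\,dP$.

Each $x_n$ is a rational function of the starting pair, and on $\mathbb H^2$ it is defined and has positive real part. So, outside a countable union of proper real algebraic sets, all iterates are defined and $h_n:=|h(x_n)|>0$. We discard this null set.

If $\lambda=1$, then $U(x_1)=U(x_0)^2$. Hence $T\le1$ and $h_*\ge\min\{h_{-1},h_0\}$, and both claims follow.

Let $\lambda<1$ and $0<\eta\le1/2$. Let $B_\eta$ be the set of pairs for which $h_{-1}\le\eta$, or $h_0\le\eta$, or

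$$h_n\le\eta h_{n-1}\quad\text{for some integer } n \text{ with } 1\le n\le T. \tag{19}$$

Each of the first two events has probability $\eta$.

Suppose that $h_0>\eta$, that $x_0\in\mathbb H$, and that $n$ is the first index satisfying (19). Then $a_{-1},\dots,a_{n-1}\in\mathbb H$ and $(a_{n-1},a_n)\in D(\eta^n,\eta)$. By (14),

$$(-x_{-1},x_0)\in S^{n-1}\big(S(D(\eta^n,\eta))\big).$$

The measure $P$ is unchanged by a change of sign of one coordinate. Using Lemma 4.2, the inequality $P\le4\nu$, and a factor 2 for the case $x_0\in-\mathbb H$, we obtain

$$P(B_\eta)\le2\eta+16\,\eta\log\frac1\eta\sum_{n\ge1}\frac n{F_n^2}\le C_1\eta\log\frac1\eta.$$

Outside $B_\eta$ we have $h_{-1}>\eta$ and $h_n>\eta^{n+1}$ for $0\le n\le T$. If also $T>N$ and $x_0\in\mathbb H$, then $(-x_{-1},x_0)$ lies in the image under $S^N$ of the set in (15), with $\delta=\eta^{N+1}$. Hence

$$P\big(B_\eta\cup\{T>N\}\big)\le C_1\eta\log\frac1\eta+\frac2{F_{N+1}^2}\log\frac2{\eta^{N+1}}.$$

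Take $\eta=\phi^{-2N}$. Since $F_{N+1}\ge\phi^{N-1}$, the right side is at most $C_2N^2\phi^{-2N}$. This proves (ii).

Outside the same set we have $T\le N$ and $h_*>\eta^{N+1}$, so $Q\le N+2N(N+1)\le5N^2$. Thus

$$P(Q>5N^2)\le C_2N^2\phi^{-2N},\qquad N\ge1.$$

The constants $C_1$ and $C_2$ are absolute, so $\int Q\,dP$ is bounded independently of $\lambda$. □

## 5. Applications

We apply the preceding arguments to the extraction of roots, first on the line and then in the plane.

### 5.1. *Example 1*

Let $H(x)=|x|^d-1$, with $d\ge1$ real, and let $0<\lambda<1$. Denote by $\lambda_d$ the unique solution in $(0,1/2)$ of

$$(1-2\lambda)^d=\lambda.$$

We show that *(2) converges to a root from every admissible pair if and only if $\lambda\ge\lambda_d$.*

If $\lambda<\lambda_d$, then (11) holds with $a^d=\mu/\big((1-2\lambda)^d-\lambda\big)>1$, and there is a cycle of period two.

Let $\lambda\ge\lambda_d$, and suppose that an alternating pair exists. We return to the notation $a_n=|x_n|$, $b_n=|y_n|$, and put $M_n=\min\{a_n,a_{n+1}\}$. Dividing (4) by $a_n^da_{n+1}$ gives

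$$\frac{b_n^d}{a_n^d}+\frac{b_n^d}{a_n^{d-1}a_{n+1}}+\frac{b_n}{a_{n+1}}=1+\frac{a_n+b_n}{a_n^da_{n+1}},$$

and therefore

$$2\left(\frac{b_n}{M_n}\right)^d+\frac{b_n}{M_n}\ge1+\frac1{a_n^{d-1}a_{n+1}}. \tag{20}$$

The positive solution of $2s^d+s=1$ is $s=1-2\lambda_d$. So $b_n\ge(1-2\lambda_d)M_n$, and (3) gives $a_{n-1}\ge M_n$. Hence $M_n$ is nonincreasing, and $a_{n+1}\le\max\{1,\mu/\lambda\}M_n$ is bounded.

The right side of (20) is then at least $1+\delta$ for some fixed $\delta>0$. Consequently $a_{n-1}\ge\gamma M_n$ with a constant $\gamma>1$. It follows that $\gamma M_n\le M_{n-2}$ and $x_n\to0$, contrary to (5).

In particular, $\lambda_1=1/3$ and $\lambda_2=1/4$. For instance, the method with $\lambda=1/4$ solves $x^2=1$ from every admissible real pair, while for $|x|=1$ it has the orbit $-3,3,-3,3,\dots$

### 5.2. *Example 2*

Consider the computation of a complex square root, normalized to $z^2=1$, from two independent starting points distributed according to $\sigma$. Let $0<\varepsilon\le1/e$. By Theorem 4.1(iii), the mean number of steps needed to reach $|x_n-x^*|\le\varepsilon|x_n+x^*|$ is at most

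$$\log_\phi\log(1/\varepsilon)+C+1$$

for every $\lambda\in[0,1]$.

The exponential rate in Theorem 4.1(ii) cannot be improved for the family as a whole. Indeed, let $\lambda=0$ and $\ell_n=-\log|U(x_n)|=\operatorname{artanh}h(x_n)$. By (13),

$$\ell_n=F_n\ell_{-1}+F_{n+1}\ell_0.$$

Up to a null set, $T>N$ means $\ell_{N-1}\ell_N<0$. Equivalently, $-\ell_0/\ell_{-1}$ lies between $F_{N-1}/F_N$ and $F_N/F_{N+1}$. This is a subinterval of $[0,1]$ of length $1/(F_NF_{N+1})$. The joint density of $(\ell_{-1},\ell_0)$ is bounded below on $[-1,1]^2$, so

$$P(T>N)\ge c\,\phi^{-2N}$$

with an absolute constant $c>0$.

Thus, up to a factor of order $N^2$, no method of the family is more likely than the secant method to be still alternating between the two half-planes after $N$ steps.
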